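# The Price of a Stable Solver: Optimal Congestion Costs for Mean Field Expert Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field routing balances a Mixture-of-Experts (MoE) layer by charging tokens a congestion cost and computing the equilibrium by best responses damped with momentum $\mu$. We determine how far a better cost can improve this scheme. Let scores lie in $[-Q,Q]$ and let $\beta$ be the inverse temperature. Consider any locally Lipschitz cost for which every batch has a unique equilibrium that is stable under the solver. We prove that on some batch the largest expert load is at least $e^{(1-\mu)\beta Q}$ times the smallest. Logarithmic costs approach this bound arbitrarily closely, and with them the unmodified solver converges from every interior start at every gain below the local stability threshold. Among costs that treat experts symmetrically, they are also optimal for worst-case capacity overflow. At $\mu=1/2$ they divide the worst-case log load ratio by almost 4. With at least three experts, stable linear and capacity-aware costs can only subtract 3 from it.

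## 1. Introduction

Sen [13] models MoE routing as a mean field game. Each token plays a softmax response to its quality scores minus a congestion cost, and a damped fixed-point iteration finds the equilibrium load. For the linear cost $\lambda\rho_i$, the response map is shown to contract when $\beta\lambda<2$. The experiments use a rectified, capacity-aware cost with $\beta\lambda=10$ and momentum $1/2$, and they find that overflow falls as $\lambda$ grows. A steeper cost balances better, but it eventually destabilizes the solver. Since the cost is a design choice, one may hope that some other shape avoids this conflict. We show that none does, and we find the best compromise.

We make three contributions: **(1)** a lower bound on worst-case imbalance for all locally Lipschitz costs with unique, stable equilibria, with no assumption of separability, monotonicity or potential structure; **(2)** a matching construction, the logarithmic cost, for which we prove global convergence on heterogeneous batches throughout the open range of locally stable gains; and **(3)** the exact optimal overflow among symmetric costs, a separation from both costs of [13], and the exact trade-off between local rate and balance for linear multistep solvers whose rate holds at all score magnitudes.

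## 2. Congestion Costs and Solver Stability

Fix $N\ge2$ experts, $\beta,Q>0$ and $\mu\in[0,1)$, and write
$$R=2\beta Q,\qquad \eta=1-\mu,\qquad \bar G=\frac{1+\mu}{1-\mu}.$$
Let $\Delta$ be the open probability simplex in $\mathbb R^N$ and let $\sigma$ be the softmax. A **batch** is a finite list of score vectors $q_1,\dots,q_T\in\mathbb R^N$. It is **bounded** if all scores lie in $[-Q,Q]$, which is Assumption (A1) of [13]. It is **homogeneous** if all $q_t$ coincide.

A **cost** is a locally Lipschitz map $C:\Delta\to\mathbb R^N$. It may depend on $N,\beta,Q,\mu$, but not on the batch. This includes every cost allowed by Assumption (A2) of [13]. The response map and the solver (Algorithm 1 of [13], with a general cost) are
$$\mathcal T(\rho)=\frac1T\sum_{t=1}^T\sigma\big(\beta[q_t-C(\rho)]\big),\qquad \rho^{(k+1)}=\mu\rho^{(k)}+\eta\,\mathcal T(\rho^{(k)}).\tag{1}$$
An **equilibrium** is a fixed point $\rho^*$ of $\mathcal T$.

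**Definition 1 (Admissible Cost).** *An iteration has **rate** $r\in(0,1)$ at a fixed point $x^*$ if for every $r'>r$ there are $M,\delta>0$ such that $\|x^{(k)}-x^*\|\le M(r')^k\|x^{(0)}-x^*\|$ for all $k$ whenever $\|x^{(0)}-x^*\|<\delta$. It has **rate 1** if $x^*$ is Lyapunov stable. A cost is **$r$-admissible** if every bounded batch has exactly one equilibrium and the solver (1) has rate $r$ there.*

The case $r=1$ is the weakest. It asks only that iterates started near the equilibrium stay near it.

**Definition 2 (Imbalance).** *The imbalance of $\rho$ is $I(\rho)=\log(\max_i\rho_i/\min_i\rho_i)$. The worst-case imbalance $\mathcal B(C)$ is the supremum of $I(\rho^*)$ over equilibria of bounded batches.*

With no congestion cost, $\mathcal B(0)=R$.

## 3. Theoretical Analysis

All proofs are given in Appendices A and B. For $0<r\le1$ put
$$B_r=\frac{1-\mu}{1+r}\,R.$$

**Theorem 3 (Lower Bound).** *For every $r$-admissible cost, some bounded homogeneous batch has $I(\rho^*)\ge B_r$. In particular, every 1-admissible cost has $\mathcal B(C)\ge(1-\mu)\beta Q$.*

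*Moreover, let all tokens share a score vector $q$, with $\beta q$ uniform on the polytope $\{\max_i y_i-\min_i y_i\le R\}$ of vectors modulo constants. Then $\Pr[I(\rho^*)\le\theta B_r]\le\theta^{N-1}$ for $0<\theta<1$.*

If $\mathcal T$ is a contraction of the closed simplex for every bounded batch, as in Theorem 5 of [13], then the cost is 1-admissible with $\mu=0$. Such a cost removes at most half of the worst-case imbalance, whatever its form.

The bound is attained by the **logarithmic cost** with gain $G>0$,
$$C^G(\rho)_i=\frac G\beta\log\rho_i .$$

**Theorem 4 (Optimality of the Logarithmic Cost).** *Under $C^G$ every batch has a unique equilibrium, and $\mathcal B(C^G)=R/(1+G)$. If $G<\bar G$, the solver has rate $\max\{\mu,\eta G-\mu\}$ on every batch. Hence for $r\in(0,1)$ with $r\ge\mu$,*
$$\min_{C\ r\text{-admissible}}\mathcal B(C)=B_r,$$
*and the minimum is attained at $G=(r+\mu)/\eta$. The infimum over 1-admissible costs is $(1-\mu)\beta Q$.*

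Admissibility is a local property, while the solver starts at the uniform load, which may be far from equilibrium. The next theorem shows that requiring global convergence does not change the optimum.

**Theorem 5 (Global Convergence).** *If $0<G<\bar G$, the solver (1) with cost $C^G$ converges to the equilibrium for every batch and every $\rho^{(0)}\in\Delta$. For bounded batches and the uniform start,*
$$\sum_{k\ge0}\|\mathcal T(\rho^{(k)})-\rho^{(k)}\|_1^2\le K,$$
*where $K$ depends only on $\mu$, $G$ and $R$. If $G>\bar G$, the equilibrium of every homogeneous batch is unstable.*

Call a cost **anonymous** if it commutes with permutations of the experts. Both costs of [13] are anonymous, and so is $C^G$. In this class the logarithmic cost is optimal for all convex measures of imbalance at once.

**Theorem 6 (Overflow and Other Convex Criteria).** *Let $C$ be anonymous and $r$-admissible, and let $\varphi:\Delta\to\mathbb R$ be convex. Then*
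$$\sup_{\text{bounded batches}}\varphi(\rho^*)\ \ge\ \max\{\varphi(\rho):I(\rho)\le B_r\}.$$
*For $\mu\le r<1$, equality holds for $C^G$ with $G=(r+\mu)/\eta$. For the overflow $\varphi(\rho)=\sum_i(\rho_i-C_{\rm f}/N)_+$ with capacity factor $C_{\rm f}\ge1$, the right side is*
$$\max_{0\le k\le N}\left[\frac{ke^{B_r}}{N+k(e^{B_r}-1)}-\frac{kC_{\rm f}}N\right]\ \xrightarrow[N\to\infty]{}\ \frac{\big(e^{B_r/2}-\sqrt{C_{\rm f}}\big)_+^2}{e^{B_r}-1}.\tag{2}$$

The logarithmic cost reduces imbalance by a constant factor. The costs of [13] reduce it only by an additive constant, however $\lambda$ is tuned.

**Proposition 7 (Linear and Capacity-Aware Costs).** *Let $N\ge3$ and $\lambda\ge0$. Let $C(\rho)_i=\lambda\rho_i$, or $C(\rho)_i=\lambda(\rho_i-C_{\rm f}/N)_+$ with $C_{\rm f}\ge1$. If $C$ is 1-admissible, then $\mathcal B(C)\ge R-\bar G$.*

Finally, we let the solver vary as well. A **linear multistep solver** is an iteration
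$$\rho^{(k+1)}=\sum_{j=0}^{n-1}\big[a_j\rho^{(k-j)}+b_j\mathcal T(\rho^{(k-j)})\big],\qquad\sum_j(a_j+b_j)=1,\tag{3}$$
with fixed real coefficients. Its rate is that of the induced map on the last $n$ iterates.

**Theorem 8 (Solvers with Memory).** *Let $0<r<1$. Suppose that under a cost $C$ every batch, of any size and with arbitrary real scores, has exactly one equilibrium, and that (3) has rate $r$ there. Then*
$$\mathcal B(C)\ge\Big(\frac{1-r}{1+r}\Big)^2R .$$
*Equality is attained by a logarithmic cost with a heavy-ball solver. If the solver has the form (1), with any $\mu$, then $\mathcal B(C)\ge\frac{1-r}{1+r}R$, and this is also attained.*

## 4. A Worked Example

Take the settings of [13], namely $N=32$, $C_{\rm f}=1.5$, $\beta=1$ and $\mu=1/2$, so that $\bar G=3$. For illustration let $Q=4$. Table 1 evaluates the formulas above. Its second row uses the batch in the proof of Proposition 7.

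**Table 1: Worst case over bounded batches.** The entries are calculated, not measured.

| Cost | Largest/smallest load | Overflow |
|---|---|---|
| None | 2981 | 94.3% |
| Linear or capacity-aware, any stable $\lambda$ | $\ge148$ | $\ge81.4\%$ |
| Logarithmic, $G=2$ (rate $1/2$) | 14.4 | 49.3% |
| Logarithmic, $G\uparrow3$ | $\to e^2\approx7.39$ | $\to34.9\%$ |
| Any anonymous 1-admissible cost | $\ge e^2$ | $\ge34.9\%$ |

**Instability at $\lambda=10$.** The capacity-aware cost used in the experiments of [13] is not 1-admissible once $Q\ge3.14$. Let every token prefer two experts to the other thirty by the margin $\log30+10(\frac13-\frac3{64})<6.27$. The equilibrium loads are then $1/3$ and $1/90$. Moving load between the two preferred experts is an eigendirection of the solver, with eigenvalue $\frac12-\frac12\cdot\frac{10}3=-\frac76$. So the estimate $\kappa_{\rm eff}\approx2\beta\lambda/N$ in Proposition 8 of [13], which is derived for well-spread loads, does not extend to all batches.

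## 5. Related Work

The model and solver are due to Sen [13]. Mouzouni [9] studies a similar game with linear congestion. For identical tokens he bounds the maximum load by $1/N+2Q/\lambda$ and proves contraction when $\beta\lambda<2$. Wang [17] gives sharp dimension-free contraction and uniqueness thresholds for affine logit systems. Local stability of averaged logit iterations is a classical topic in traffic assignment [2]. Bagchi and Boyles [1] give a recent spectral analysis and obtain global convergence by adapting the step. These works analyze a given cost or family of costs. We know of no earlier bound on the balance attainable over all costs with a stable solver.

Logarithmic prices are not new. The equilibrium of $C^G$ solves an unbalanced entropic transport problem with a Kullback–Leibler penalty on the expert marginal [4]. Chen et al. [3] derive expert prices from general convex potentials to define training losses. For the related overrelaxed Sinkhorn iteration, the global guarantees of [15] and [8] use an adaptive safeguard and a kernel-dependent parameter range, respectively. Theorem 5 concerns a different iteration and needs neither.

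Three of our tools have precedents. Comparing volume growth with a product of eigenvalues is familiar from data-rate theorems in control [11]. The use of data processing in (6) follows the mirror-descent analysis of Sinkhorn's algorithm [7]. The conformal-mapping step in Theorem 8 is Tannenbaum's gain-margin argument [14], which was used in [16] to prove optimality of Polyak's heavy-ball method [12] on quadratics. The softmax covariance identity used throughout is standard (see [6, 10]).

## 6. Conclusion

A stable damped solver lets a congestion cost divide the worst-case imbalance by at most $2/(1-\mu)$. Logarithmic costs approach this factor and converge globally. Within the class of admissible costs, further gains require heavier damping or a different solver.

**Limitations and Future Directions.** Our results concern worst-case equilibrium loads at fixed scores. They make no claim about perplexity, and trained gates may avoid the hard batches. The lower bounds do not cover adaptive solvers or costs chosen after seeing the batch. Theorem 6 assumes anonymity, and we do not know whether that is necessary. The heavy-ball guarantee in Theorem 8 is only local, and we do not treat convergence at $G=\bar G$.

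## Appendix A. Proofs

Let $V=\mathbb R^N/\mathbb R\mathbf 1$, with norm $\operatorname{osc}(z)=\max_iz_i-\min_iz_i$ and closed balls $K_s=\{\operatorname{osc}\le s\}$. The softmax is a diffeomorphism $V\to\Delta$, and $I(\sigma(z))=\operatorname{osc}(z)$. With $\rho=\sigma(z)$, its derivative is the isomorphism $H(\rho)=\operatorname{diag}(\rho)-\rho\rho^\top$ from $V$ to $\mathbf 1^\perp$.

We include the following standard fact because we need it with differentiability at one point only.

**Lemma 9 (Linearization).** *Let a map on a finite-dimensional space be differentiable at a fixed point, with Jacobian $J$. If it has rate $r\in(0,1]$ there, then $J$ has spectral radius at most $r$. The converse holds for $r<1$.*

**Proof.** Put the fixed point at $0$, and suppose the spectral radius exceeds $r$. Split $x=x_++x_-$ along the invariant subspaces belonging to the eigenvalues of maximal modulus and to the others. In suitable norms, $\|Jx_+\|\ge a\|x_+\|$ and $\|Jx_-\|\le b\|x_-\|$ with $a>\max\{b,r\}$. Choose $\varepsilon>0$ with $a-\varepsilon>\max\{b+\varepsilon,r\}$.

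In a small ball, each component of the nonlinear remainder is at most $\varepsilon\max\{\|x_+\|,\|x_-\|\}$. There the cone $\|x_+\|\ge\|x_-\|$ is preserved, and each step within it multiplies $\|x_+\|$ by at least $a-\varepsilon>r$. Rate $r$ keeps nearby orbits in the ball forever, and this growth then contradicts rate $r$.

For the converse, given $r<r'<1$, use a norm in which $\|J\|<r'$. ∎

### A.1. Proof of Theorem 3

Define the locally Lipschitz map
$$Y:V\to V,\qquad Y(z)=z+\beta C(\sigma(z)).$$
The load $\sigma(z)$ is an equilibrium of the homogeneous batch with score $q$ exactly when $Y(z)=\beta q$ in $V$. For bounded batches, $\beta q$ ranges over $K_R$. By admissibility, $Y$ maps the closed set $E=Y^{-1}(K_R)$ bijectively onto $K_R$.

Let $Y$ be differentiable at $z\in E$. Then $C$, taken modulo constants, is differentiable at $\rho=\sigma(z)$. With $H=H(\rho)$ we have $DY=\mathrm{Id}+\beta\,DC\,H$, and the corresponding homogeneous batch has $D\mathcal T=-\beta H\,DC$. The Jacobian of the solver is therefore
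$$\mu\,\mathrm{Id}-\eta\beta H\,DC=H(\mathrm{Id}-\eta\,DY)H^{-1}.\tag{4}$$
By Lemma 9, every eigenvalue $y$ of $DY(z)$ satisfies $|1-\eta y|\le r$. Hence $|y|\le\Lambda:=(1+r)/\eta$ and $|\det DY(z)|\le\Lambda^{N-1}$.

By Rademacher's theorem and the area formula [5, Ch. 3], a locally Lipschitz map is differentiable almost everywhere and satisfies $\operatorname{vol}Y(S)\le\int_S|\det DY|$ for measurable $S$. Thus, for every $s>0$,
$$\operatorname{vol}Y(E\cap K_s)\le\Lambda^{N-1}\operatorname{vol}K_s=(\Lambda s/R)^{N-1}\operatorname{vol}K_R.\tag{5}$$
The set $Y(E\cap K_s)$ consists of those $\beta q\in K_R$ whose equilibrium has imbalance at most $s$. Since $B_r=R/\Lambda$, taking $s=\theta B_r$ gives the probability bound.

Finally, suppose every $z\in E$ had $\operatorname{osc}(z)<R/\Lambda$. Then $E$ would be compact, so $E\subseteq K_s$ for some $s<R/\Lambda$. This contradicts (5), because $Y(E)=K_R$. ∎

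### A.2. Proof of Theorem 4

**Existence and uniqueness.** Put
$$A(u)=\frac1T\sum_t\log\sum_ie^{\beta q_t(i)-u_i}.$$
The load $\sigma(u/G)$ is an equilibrium exactly when $u$ is a critical point of $A(u)+G\log\sum_ie^{u_i/G}$. This function is well defined and strictly convex on $V$. It is at least $\operatorname{osc}(u)-\beta\max_{t,i}|q_t(i)|$, so it has exactly one critical point.

**Imbalance.** At the equilibrium of a bounded batch, each token's routing distribution satisfies $p_t(i)\le e^R(\rho_j^*/\rho_i^*)^Gp_t(j)$. Averaging over $t$ gives $(\rho_i^*/\rho_j^*)^{1+G}\le e^R$. A homogeneous batch has $\rho^*=\sigma(\beta q/(1+G))$, so the bound is attained.

**Rate.** At equilibrium, $D\mathcal T=-G\,S\operatorname{diag}(\rho^*)^{-1}$, where $S=\frac1T\sum_tH(p_t)$. Since $0\preceq S\preceq\operatorname{diag}(\rho^*)$, the eigenvalues of $D\mathcal T$ lie in $[-G,0]$. Those of the solver lie in $[\mu-\eta G,\mu]$, and Lemma 9 gives the rate.

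For $G=(r+\mu)/\eta$ with $r\ge\mu$, the rate is $r$ and $R/(1+G)=B_r$. Theorem 3 gives optimality. Letting $r\uparrow1$ gives the last statement. ∎

### A.3. Proof of Theorem 5

For $C^G$ we have $Y(z)=(1+G)z$. By (4), the Jacobian on a homogeneous batch is $(\mu-\eta G)\mathrm{Id}$, which gives instability for $G>\bar G$.

Now let $\theta=G/\bar G\in(0,1)$. We construct a Lyapunov function from the log-partition function $A$ and a correction term. The correction comes from the next lemma, proved in Appendix B. Put
$$m(a)=\mu+\eta a,\qquad h(a)=\frac2\eta\log m(a)-\log a .$$

**Lemma 10 (Scalar Inequality).** *For $0<\mu<1$ there is a bounded function $\Psi:(0,\infty)\to\mathbb R$ such that*
$$b\log b+b\,h(a)\ \ge\ m(b)\Psi(b)-\Psi(a)\qquad\text{for all }a,b>0.$$

For $\mu=0$ the inequality holds with $\Psi(a)=1+1/a$, since it then reads $\log(ab)\ge1-1/(ab)$.

Write $s^{(k)}=\mathcal T(\rho^{(k)})$ and
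$$A_k=A(G\log\rho^{(k)}),\qquad W_k=\sum_i\rho_i^{(k+1)}\,\Psi\big(s_i^{(k)}/\rho_i^{(k)}\big).$$
Then $|W_k|\le M_\mu$ for a constant depending only on $\mu$. For $\mu=0$ this holds because $W_k=2$.

**One step.** Drop the index $k$ and mark step $k+1$ with a prime. The softmax formula gives
$$\frac1T\sum_t\mathrm{KL}(p_t'\|p_t)=A_k-A_{k+1}-G\sum_is_i'\log\frac{\rho_i'}{\rho_i}.$$
By joint convexity, the left side is at least $\mathrm{KL}(s'\|s)$. Since $G=\theta\bar G$,
$$A_k-A_{k+1}\ge(1-\theta)\,\mathrm{KL}(s'\|s)+\theta\sum_is_i'\Big[\log\frac{s_i'}{s_i}+\bar G\log\frac{\rho_i'}{\rho_i}\Big].\tag{6}$$

Fix $i$, and put $a=s_i/\rho_i$ and $b=s_i'/\rho_i'$. Then $\rho_i'=m(a)\rho_i$ and $\rho_i^{(k+2)}=m(b)\rho_i'$. Because $1+\bar G=2/\eta$, the $i$-th summand in (6) equals $\rho_i'[b\log b+b\,h(a)]$. By Lemma 10, this is at least $\rho_i^{(k+2)}\Psi(b)-\rho_i^{(k+1)}\Psi(a)$. Summing over $i$ yields
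$$(A_k+\theta W_k)-(A_{k+1}+\theta W_{k+1})\ge(1-\theta)\,\mathrm{KL}(s^{(k+1)}\|s^{(k)}).\tag{7}$$

**Convergence.** The solver does not depend on $Q$, so we may enlarge $Q$ until the batch is bounded. Then
$$\Big|A_k-\log\sum_i(\rho_i^{(k)})^{-G}\Big|\le\beta Q,\qquad \sum_i(\rho_i^{(k)})^{-G}\ge N^{1+G}.$$
By (7), $A_k\le A_0+2M_\mu$, so the iterates stay in a compact subset of $\Delta$. Also $A_k$ is bounded below. Summing (7) and applying Pinsker's inequality gives
$$\sum_k\|s^{(k+1)}-s^{(k)}\|_1^2\le\frac{2(A_0-\inf_kA_k+2M_\mu)}{1-\theta}=:K_0 .$$

The residual $e_k=s^{(k)}-\rho^{(k)}$ obeys $e_{k+1}=\mu e_k+s^{(k+1)}-s^{(k)}$, and $\|e_0\|_1\le2$. Young's convolution inequality gives $\sum_k\|e_k\|_1^2\le(4+K_0)/\eta^2$. Every cluster point of the iterates is therefore an equilibrium, and uniqueness gives convergence. For the uniform start, $A_0-\inf_kA_k\le R$, which gives the stated constant. ∎

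### A.4. Proof of Theorem 6

Fix a nonempty proper subset $S$ of the experts. By anonymity, $Y(x\mathbf 1_S)=y(x)\mathbf 1_S$ for a locally Lipschitz function $y$ with $y(0)=0$.

Suppose $|y(x)|\le R$. Then $\sigma(x\mathbf 1_S)$ is the equilibrium of a bounded homogeneous batch. For that batch the solver preserves the segment of loads that are constant on $S$ and on its complement. As in (4), its derivative along the segment is $1-\eta y'(x)$ wherever $y'(x)$ exists. Lemma 9 gives $|y'|\le R/B_r$ almost everywhere on $\{|y|\le R\}$.

It follows that, as $x$ increases from $0$, $|y(x)|$ cannot reach $R$ before $x=B_r$. So $\sigma(B_r\mathbf 1_S)$ is the equilibrium of a bounded batch. The same holds when $S$ is empty or full, since $Y(0)=0$.

Any $\rho$ with $I(\rho)\le B_r$ is the normalization of a point of the cube $[1,e^{B_r}]^N$. It is therefore a convex combination of the normalized vertices $\sigma(B_r\mathbf 1_S)$. A convex $\varphi$ attains its maximum at one of these, which proves the inequality. Theorem 4 gives equality for $C^G$.

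At a vertex with $|S|=k$, only experts in $S$ can exceed capacity, which gives the maximum in (2). Its limit is the maximum over $x\in[0,1]$ of
$$\frac{xe^{B_r}}{1+x(e^{B_r}-1)}-C_{\rm f}x .$$
If $e^{B_r}\le C_{\rm f}$, the maximizer is $0$. Otherwise it solves $1+x(e^{B_r}-1)=(e^{B_r}/C_{\rm f})^{1/2}$, and substitution gives (2). ∎

### A.5. Proof of Proposition 7

Write both costs as $\lambda(\rho_i-\pi)_+$, with $\pi=0$ or $\pi\ge1/N$. Take the homogeneous batch with $\beta q=R\mathbf 1_{\{1,2\}}$ in $V$. Its equilibrium is unique and hence symmetric, so $\rho^*=\sigma(x\mathbf 1_{\{1,2\}})$ for some $x$. Put $v=\rho_1^*$. Since costs are nonnegative,
$$x\ge R-\beta\lambda(v-\pi)_+ .$$
If $v\le\pi$, then $x\ge R$ and we are done.

Otherwise no coordinate of $\rho^*$ equals $\pi$, so $C$ is differentiable at $\rho^*$. The vector $(1,-1,0,\dots,0)$ is an eigenvector of $H(\rho^*)$ with eigenvalue $v$, and so of the solver's Jacobian with eigenvalue $\mu-\eta\beta\lambda v$. Lemma 9 forces $\beta\lambda v\le\bar G$. Hence $I(\rho^*)\ge x\ge R-\bar G$. ∎

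### A.6. Proof of Theorem 8

Let $Y$ be differentiable at $z$, put $\rho=\sigma(z)$, and let $1+w$ be an eigenvalue of $DY(z)$.

**Batches with the same equilibrium.** Fix $\alpha\in[0,1)$. For rational $\nu\in\Delta$ close to $\rho$, the vectors $p^i=\rho+\alpha(\mathbf 1_{\{i\}}-\nu)$ lie in $\Delta$. Form a batch in which a fraction $\nu_i$ of the tokens has score $C(\rho)+\beta^{-1}\log p^i$. Since $\sum_i\nu_ip^i=\rho$, its equilibrium is $\rho$. There
$$D\mathcal T=-\beta\sum_i\nu_iH(p^i)\,DC=-\beta\big[H(\rho)-\alpha^2H(\nu)\big]DC.$$
As $\nu\to\rho$, this tends to a map with eigenvalue $-(1-\alpha^2)w$.

Put $P_0(\zeta)=1-\sum_ja_j\zeta^{j+1}$ and $P_1(\zeta)=\sum_jb_j\zeta^{j+1}$. If $D\mathcal T$ has eigenvalue $-\xi w$, the reciprocal of each zero of $P_0+\xi wP_1$ is an eigenvalue of the linearization of (3). Lemma 9 and continuity of the spectral radius give
$$P_0(\zeta)+\xi wP_1(\zeta)\ne0\qquad\text{for }|\zeta|<1/r,\ \ \xi\in[0,1].\tag{8}$$

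**The eigenvalue bound.** Taking $\xi=0$ shows that $f=1+wP_1/P_0$ is holomorphic on $|\zeta|<1/r$. The other values of $\xi$ show that $f$ omits $(-\infty,0]$. Also $f(0)=1$, and $f(1)=1+w$ because $P_0(1)=P_1(1)$.

So $\sqrt f$ maps the disc into the right half-plane. The Schwarz lemma, applied to $(\sqrt f-1)/(\sqrt f+1)$, gives
$$|1+w|\le\Lambda:=\Big(\frac{1+r}{1-r}\Big)^2 .$$
Inequality (5) now holds with this $\Lambda$, and it gives $\mathcal B(C)\ge R/\Lambda$.

**Attainment.** Take $C^G$ with $1+G=\Lambda$, so that $\mathcal B(C^G)=R/\Lambda$, and use
$$\rho^{(k+1)}=\rho^{(k)}+(1-r)^2\big(\mathcal T(\rho^{(k)})-\rho^{(k)}\big)+r^2\big(\rho^{(k)}-\rho^{(k-1)}\big).$$
By A.2, each eigenvalue of $D\mathcal T$ is $-w$ for some $w\in[0,G]$. It contributes the roots of $x^2-[1+r^2-(1-r)^2(1+w)]x+r^2$. The bracket lies in $[-2r,2r]$, so both roots have modulus $r$. Lemma 9 gives rate $r$.

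**The solver (1).** Here $P_0=1-\mu\zeta$, so (8) forces $\mu\le r$. Theorem 3 then gives $\mathcal B(C)\ge\frac{1-r}{1+r}R$. Theorem 4 with $\mu=r$ gives equality. ∎

## Appendix B. Proof of Lemma 10

We first construct a smooth function $\psi$ that satisfies the inequality except for small $a$. We then modify its two tails. Define
$$c=\frac\mu{1+\mu},\qquad d=1+\frac2\mu,\qquad \omega(a)=\log m(a)-\eta\log a,\qquad \tau(a)=\frac{e^{-\omega(a)}}a=\frac{a^{-\mu}}{m(a)}.$$
The AM–GM inequality gives $\omega\ge0$. So $\tau$ is a decreasing bijection of $(0,\infty)$ with $\tau(1)=1$ and $\tau(a)\le1/a$. Direct calculation gives
$$h(a)=\log a+\frac2\eta\omega(a),\qquad\omega'(a)=\frac{\mu\eta(a-1)}{a\,m(a)},\qquad m(a)h'(a)=1+\mu-\frac\mu a .$$
Thus $h$ decreases on $(0,c]$, increases on $[c,\infty)$, and vanishes at $1$. Put
$$J(a)=\int_1^a\tau h',\qquad\psi=\frac2\eta-J,\qquad L(b)=b\log b-m(b)\psi(b),$$
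$$D(a,b)=L(b)+b\,h(a)+\psi(a).$$

### B.1. The function $D$ is nonnegative for $a\ge c$

**Convexity in $b$.** We have $m^2\psi'=-a^{-\mu}(1+\mu-\mu/a)$ and $(m\psi)''=(m^2\psi')'/m$. Since $L'(1)=0$,
$$L'(b)=\log b-\kappa(b),\qquad\kappa(b)=\mu(1+\mu)\int_1^b\frac{(t-1)t^{-\mu-2}}{m(t)}\,dt .$$
The function $\kappa$ decreases on $(0,1]$ and increases on $[1,\infty)$. For $b\ge1$ we have $m(b)\ge1$, and $(b-1)b^{-\mu-1}$ is largest at $b=1/c$. So $b\kappa'(b)\le\mu c^\mu\le\mu2^{-\mu}\le\frac12$. Hence
$$L''(b)\ge\frac1{2b}\qquad(b>0).\tag{9}$$

**The curve $b=\tau(a)$.** Since $\partial_aD=(b-\tau(a))h'(a)$, we have $\frac d{da}D(a,\tau(a))=\tau'(a)\Gamma(a)$, where
$$\Gamma(a)=L'(\tau(a))+h(a)=\bar G\omega(a)-\kappa(\tau(a)).$$
Now
$$\frac d{da}\big[\bar G\omega(a)-\kappa(1/a)\big]=\mu(1+\mu)(a-1)\Big[\frac1{a\,m(a)}-\frac{a^\mu}{\mu a+\eta}\Big]\le0 .$$
Indeed, $a^{1+\mu}m(a)\ge a\ge\mu a+\eta$ for $a\ge1$, and both inequalities reverse for $a\le1$. The function $\bar G\omega(a)-\kappa(1/a)$ vanishes at $1$, so it is nonpositive for $a\ge1$ and nonnegative for $a\le1$.

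For $a\ge1$ we have $\tau(a)\le1/a\le1$, so $\kappa(\tau(a))\ge\kappa(1/a)$ and $\Gamma(a)\le0$. For $a\le1$ we have $1\le\tau(a)\le1/a$, so $\kappa(\tau(a))\le\kappa(1/a)$ and $\Gamma(a)\ge0$. Since $\tau'<0$, it follows that $D(a,\tau(a))\ge D(1,1)=0$ for all $a$.

**Off the curve.** We have $\partial_bD(c,\tau(c))=\Gamma(c)\ge0$. With (9), this gives
$$D(c,b)\ge\frac{(b-\tau(c))^2}{4b}\qquad(b\ge\tau(c)).\tag{10}$$
For fixed $b$, the minimum of $D(a,b)$ over $a\ge c$ is attained at $\max\{c,\tau^{-1}(b)\}$. Therefore
$$D(a,b)\ge0\qquad(a\ge c,\ b>0).\tag{11}$$

### B.2. Definition of $\Psi$

Put $g(a)=\psi(c)+h(c)-h(a)$ and
$$\Psi(a)=\begin{cases}\max\{2/\eta,\ g(a)\},&a<c,\\ \psi(a),&c\le a\le d,\\ \psi(d),&a>d,\end{cases}\qquad\quad U(b)=\min_{c\le a\le d}\,[\psi(a)+b\,h(a)].$$
Then $\psi(d)\le\Psi\le\psi(c)$, so $\Psi$ is bounded. The lemma follows from two inequalities, for all $a,b>0$:
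$$\Psi(a)+b\,h(a)\ge U(b),\tag{12}$$
$$b\log b+U(b)\ge m(b)\Psi(b).\tag{13}$$

Inequality (12) is immediate for $a\ge c$, since $h$ increases there. If $a<c$ and $h(a)\ge0$, its left side is at least $2/\eta=\psi(1)+b\,h(1)$. If $a<c$ and $h(a)<0$, choose $a^*\in[c,1]$ with $h(a^*)=h(a)$. Since $\tau\ge1$ on $[c,1]$, we get $\psi(a^*)\le\psi(c)-h(a^*)+h(c)\le\Psi(a)$. This proves (12).

For $c\le b\le d$, inequality (13) follows from (11). The two tails remain.

### B.3. Inequality (13) for $b>d$

Here $b>d>1/c\ge\tau(c)$, so $U(b)=\psi(c)+b\,h(c)$. We must show that
$$f(b)=b\log b+b\,h(c)+\psi(c)-m(b)\psi(d)\ge0 .$$
Since $d-1/c=1/\mu\ge1$, inequality (10) gives $f(d)=D(c,d)\ge1/(4d)$.

From $m(c)=2c$ we obtain
$$e^{-h(c)}=\frac1{4c}\Big(1+\frac\eta{2\mu}\Big)^{2\mu/\eta}\le\frac e{4c},\qquad\text{so}\qquad e^{1-h(c)}\le1.85\Big(1+\frac1\mu\Big)\le d+0.7 .$$
Using $\eta\psi(d)\le2$, for $b\ge d$ we get
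$$f'(b)\ge\log b-1+h(c)\ge\log\frac b{d+0.7}\ge-\frac{(d+0.7-b)_+}d .$$
Hence $f(b)\ge\frac1{4d}-\frac{0.49}{2d}>0$.

### B.4. Inequality (13) for $b<c$

For $b\le c$, the minimum defining $U(b)$ is attained only at $a_b=\min\{\tau^{-1}(b),d\}$. Thus $U'(b)=h(a_b)$ and $1\le a_b\le\min\{1/b,d\}$.

**Case $\Psi(b)=2/\eta$.** It suffices to show that, for all $a\in[1,d]$,
$$b\log b+b\,h(a)-2(b-1)-J(a)\ge0 .\tag{14}$$
If $h(a)\le1$, use $J(a)\le h(a)$ and $b\log b\ge b-1$. The left side of (14) is then at least $(1-b)(1-h(a))\ge0$.

If $h(a)\ge1$, minimizing over all $b>0$ shows that the left side is at least $2-\Xi(a)$, where $\Xi=J+e^{1-h}$. On $[1,\infty)$ the derivative $\Xi'=h'e^{-h}(e^{\bar G\omega}-e)$ changes sign at most once, from negative to positive. So it suffices to check $\Xi\le2$ at the point where $h=1$ and at $d$.

At the first point, $J\le h=1$ gives $\Xi\le2$. At $d$ we have $m(d)=\frac{1+\eta}{1-\eta}$ and $d/m(d)=\frac{2+\mu}{2-\mu}$. Thus $\log m(d)\ge2\eta$, and convexity in $\mu$ gives $\log(d/m(d))\le\mu\log3$. Consequently
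$$J(d)\le\int_1^d\frac{h'(a)}a\,da=\frac2\mu\log\frac d{m(d)}-\frac2{2+\mu}\le2\log3-\frac23,$$
$$h(d)=\bar G\log m(d)-\log\frac d{m(d)}\ge2(1+\mu)-\mu\log3\ge2 .$$
So $\Xi(d)\le2\log3-\frac23+e^{-1}<2$, which proves (14).

**Case $\Psi(b)=g(b)\ge2/\eta$.** We first show that
$$h(a)\le\log a+\mu(a-1)\qquad(1\le a\le d).\tag{15}$$
We have $h(a)-\log a=\mu\int_1^a\frac{2(t-1)}{t\,m(t)}\,dt$. For $a\le7/2$ the integral is at most $2(a-1-\log a)$. This is at most $a-1$, because the concave function $2\log a-(a-1)$ is nonnegative at $1$ and at $7/2$. For $7/2\le t\le d$ we have $m(t)=t-\mu(t-1)\ge t-2$ and $2(t-1)\le t(t-2)$, so the integrand is at most $1$. This proves (15).

The function $g$ increases on $(0,c]$, so $g\ge2/\eta$ on $[b,c]$. On that interval put $F(t)=t\log t+U(t)-m(t)g(t)$. By (11), $F(c)\ge0$. Moreover,
$$F'(t)=\log t+1+h(a_t)-\eta g(t)+1+\mu-\frac\mu t\ \le\ h(a_t)-\log\frac1t-\mu\Big(\frac1t-1\Big)\ \le\ 0,$$
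where the last step uses (15) and $a_t\le1/t$. Hence $F(b)\ge F(c)\ge0$, which is (13). ∎
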